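# Learning Causal Abstraction Networks without Structural Priors: Exact Recovery and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal abstraction networks (CANs) relate agents that model one system at different resolutions. Existing methods for learning a CAN from unpaired observational mixtures are nonconvex, have no recovery guarantee, and must be told how the variables are clustered. We determine how many mixture components, or *contexts*, the problem requires.

Let $\ell$ low-level variables be abstracted into $h$ high-level ones, and let arbitrary bounded covariances be perturbed by Gaussian noise of small constant relative size. We prove that one semidefinite program recovers the abstraction exactly from $O((\ell/h)\log\ell)$ contexts, with no structural prior. If $\ell/h$ is bounded, a bounded number of contexts suffices. Applied to pairs of agents, the program recovers every edge of a CAN and refutes every non-edge, even when no agent holds the finest model.

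We also identify what the prior is worth. For clusters of size $b=\ell/h$ and $S$ centered contexts, the generic identifiability threshold is $S(h+1)=2(b-1)$, whether or not the clusters are known. With known clusters, our program reaches this threshold up to a logarithm. With unknown clusters and $S=o(b)$, polynomials of degree $o(b)$ cannot even detect the abstraction.

## 1. Introduction

A causal agent rarely observes its environment at full resolution. Two laboratories may study the brain through different atlases, and two investors may group the same stocks into different sectors. Such agents can exchange causal knowledge only after finding out how their variables are related. Usually they must do so without shared samples or experiments.

D'Acunto, Di Lorenzo and Barbarossa (2025) formalize this setting with the *causal abstraction network* (CAN). Each agent holds a mixture of causal models, with one component for each context, such as a brain state or a market regime. An edge states that one agent's mixture is the image of another's under a constructive linear causal abstraction (CLCA). The sheaf, its Laplacian and its global sections are all built from these maps, so their usefulness depends on whether the maps can be learned.

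That work leaves three questions open. First, do the mixtures determine the abstraction? Its experiments suggest that additional components help, and its authors state this as a hypothesis. Second, can the abstraction be found efficiently? Its solver uses random restarts, so failure to find an edge does not show that the edge is absent. Third, must the clustering be supplied in advance? Its experiment without this prior enumerates the clusterings of six variables.

We answer these questions for generic and smoothed mixtures. The quantity governing efficient learning without a prior turns out to be the compression ratio $\ell/h$.

**Roadmap.** Sec. 2 reviews related works, Sec. 3 summarizes the results, and Sec. 4 fixes the setting. Sec. 5 treats identifiability. Sec. 6 contains the main theorem and its consequences for networks. Sec. 7 gives the computational lower bound. Secs. 8 and 9 discuss limitations and open questions. Proofs are in App. A.

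## 2. Related Works

**Learning abstractions.** The closest works are the CAN paper, its Gaussian companion (D'Acunto, Di Lorenzo and Barbarossa, 2026), and D'Acunto, Zennaro, Felekis and Di Lorenzo (2025), who introduced the semantic embedding principle (SEP). They assume full or partial knowledge of the clustering and use a necessary eigenvalue interlacing condition. The companion paper lists identifiability as open. Massidda et al. (2024) use jointly sampled data. More recent results construct high-level variables from a known low-level graph (Massidda et al., 2026) or from factor structure (Saulus et al., 2026). We know of no earlier recovery guarantee for the CAN learning problem.

**Convex lifting.** Our relaxation is the lifting behind PhaseLift (Candès et al., 2013; Candès and Li, 2014), written for completely positive maps (Choi, 1975). Interpolation by such maps is a known semidefinite problem (Ambrozie and Gheondea, 2013). For $h=1$, our problem is a form of phase retrieval, and recovering each column separately in this way takes order $\ell$ contexts. For $h=\ell$, it is a real version of unitary process tomography (Gutoski and Johnston, 2014; Kimmel and Liu, 2015).

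Standard low-rank recovery theorems (Kueng et al., 2017) assume independent scalar measurements. Here each context supplies about $h^2/2$ dependent measurements, with adversarial means. Handling these two features is the main technical step. The use of a dual certificate is standard, and building it from independent batches goes back to Gross (2011).

**Models and lower bounds.** We use smoothed analysis (Spielman and Teng, 2004), applied to mixture covariances as in Ge et al. (2015). Our identifiability proof is a dimension count, a method used for stationary subspace analysis by Király and Larsen (2014). The lower bound uses the low-degree framework (Kunisky et al., 2019), which Li (2025) applies to a different model with a hidden Stiefel matrix.

## 3. Contributions

From the *statistical* standpoint, we locate the identifiability threshold (Thm. 4). From the *algorithmic* standpoint, we prove exact and stable recovery under any structural prior, including none (Thm. 6), and extend it to whole networks (Thm. 9). From the *complexity* standpoint, we prove a lower bound that separates identifiability from low-degree computation (Thm. 10).

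The table summarizes these results for $h$ clusters of size $b=\ell/h$, with constant smoothing level and constant failure probability.

| Number of contexts $S$ | Conclusion |
|---|---|
| $S(h+1)<2(b-1)$ | Covariances do not identify the CLCA, even with known clusters |
| $S(h+1)>2(b-1)$ | They identify it, with unknown clusters |
| $S\ge\max\{2,C(b/h)\log\ell\}$ | Polynomial-time recovery with known clusters |
| $S=o(b)$ | Low-degree detection fails with unknown clusters |
| $S\ge Cb\log\ell$ | Polynomial-time recovery with unknown clusters |

The last logarithm can be removed when $h\ge C\log\ell$ and $b$ is either bounded or at least $\log^3\ell$.

## 4. Background

**Notation.** The space of symmetric $d\times d$ matrices is $\mathbb S^d$, and $\operatorname{sym}M=(M+M^\top)/2$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix, tuple or linear operator. A *standard Gaussian* element of a Euclidean space has identity covariance. In $\mathbb S^d$, its diagonal entries have variance $1$ and its other entries have variance $1/2$. The symbol $\lesssim$ hides an absolute constant. Throughout, $\ell\ge2$, $1\le h\le\ell$, and
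$$\mathrm{St}(\ell,h)=\{V\in\mathbb R^{\ell\times h}:V^\top V=I\}.$$

**Causal abstraction.** A linear abstraction $x\mapsto V^\top x$ adheres to SEP when $V\in\mathrm{St}(\ell,h)$. It relates the mixtures
$$\chi^\ell=\sum_{s=1}^S w_sN(\mu_s,\Sigma_s),\qquad \chi^h=\sum_{s=1}^S w_sN(V^\top\mu_s,V^\top\Sigma_sV),\tag{1}$$
where $w_s>0$. As in the CAN paper, the learner receives the two mixtures and nothing about their causal graphs.

**Definition 1 (CLCA matrix).** A CLCA matrix is a $V\in\mathrm{St}(\ell,h)$ with exactly one nonzero entry in each row. Its *clusters* are the supports of its columns.

**Definition 2 (Structural prior).** A prior $\mathbf B$ assigns to each $i\in[\ell]$ a nonempty set $R_i\subseteq[h]$ of candidate high-level variables. Let $\mathcal M$ be the space of $\ell\times h$ matrices whose row $i$ is supported on $R_i$ for every $i$. Set
$$m=\max_i|R_i|,\qquad n=\max_i|\{j:R_j\cap R_i\ne\emptyset\}|,\qquad D=\max\{n,\ell m/h\}.$$

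With no prior, $R_i=[h]$ and $D=\ell$. With known clusters, $m=1$ and $D$ is the size of the largest cluster.

**Smoothed mixtures.** Some diversity assumption is needed, because nearly identical contexts add almost no information. Moreover, for $h=1$ the worst case is the NP-hard problem of solving quadratic equations on a sphere.

**Definition 3 (Smoothed covariances).** For $0<\sigma\le1$, the matrices $\Sigma_s$ are $\sigma$-smoothed if
$$\Sigma_s=\bar\Sigma_s+\frac{\sigma}{\sqrt\ell}G_s,\qquad \frac1S\sum_s\|\bar\Sigma_s\|^2\le1,$$
where the $\bar\Sigma_s\in\mathbb S^\ell$ are deterministic and the $G_s$ are independent standard Gaussians in $\mathbb S^\ell$.

An adversary who knows $V$ may choose the $\bar\Sigma_s$. The perturbation has operator norm of order $\sigma$. Our estimates hold for symmetric matrices, and they apply to mixtures whenever the $\Sigma_s$ are positive definite. If $\bar\Sigma_s\succeq2\sigma I$, this happens with probability at least $1-Se^{-c\ell}$.

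## 5. Identifiability of Causal Abstractions

Covariances cannot distinguish $V$ from $-V$. Any nonzero high-level component mean resolves this sign. Below, *generic* means outside a set of Lebesgue measure zero.

**Theorem 4.** *Let $h<\ell$, fix a CLCA matrix $V$ whose largest cluster has size $b$, and let $(\Sigma_s)_{s\le S}$ be generic.*

*(i) Suppose $S(h+1)>2(b-1)$. If a CLCA matrix $W$ and a permutation $\rho$ satisfy $W^\top\Sigma_{\rho(s)}W=V^\top\Sigma_sV$ for all $s$, then $W=\pm V$ and $\rho$ is the identity.*

*(ii) Suppose $Sh(h+1)/2<\ell-h$ or $Sh<b-1$. Then a continuum of CLCA matrices with the clusters of $V$ give the same high-level covariances.*

*(iii) Suppose $(S+1)(h+1)<2\ell$. Then a continuum of matrices in $\mathrm{St}(\ell,h)$ do so. This part holds for any fixed $V\in\mathrm{St}(\ell,h)$.*

*Proof.* See App. A.1.

A Gaussian mixture determines its components up to permutation (Yakowitz and Spragins, 1968). Hence (i) identifies the clusters, their coefficients and the coupling between components, for arbitrary weights and means. For equal clusters, (i) and (ii) decide every case except $S(h+1)=2(b-1)$.

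**Example 5.** Take one Gaussian, $\ell=12$, and equal clusters. The abstraction is not identifiable for $h=2$, and is identifiable for $h=4$ and $h=6$. This agrees with the experiments of the CAN paper, where the case $(12,2)$ shows good alignment but poorer recovery of $V$.

## 6. Learning Causal Abstraction Networks

In this section the weights $w_s$ are distinct, so sorting them gives the coupling in (1). Equal weights are also allowed if the contexts are labeled.

### 6.1 Local problem

For $W\in\mathcal M$, let $J_W$ be the operator $X\mapsto\langle W,X\rangle W$ on $\mathcal M$. Every positive semidefinite operator on $\mathcal M$ has the form $J=\sum_rJ_{W_r}$. Define
$$\Phi_J(A)=\sum_rW_r^\top AW_r,\qquad \mathcal J=\{J\succeq0:\Phi_J(I)=I\}.$$
The map $\Phi_J$ depends only on $J$, and does so linearly. Every $J\in\mathcal J$ has trace $h$, and satisfies $\|\Phi_J(A)\|\le\|A\|$ for symmetric $A$.

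Given estimates of the two families of covariances, we solve
$$\min_{J\in\mathcal J}\ \max_s\big\|\Phi_J(\widehat\Sigma^\ell_s)-\widehat\Sigma^h_s\big\|.\tag{P}$$
The estimate $\widehat V$ is a leading eigenvector of the solution, scaled so that $\|\widehat V\|_F^2=h$.

Problem (P) is a semidefinite program with a matrix variable of order at most $\ell h$. The set $\mathcal J$ is bounded and contains a diagonal operator $\succeq I/\ell$. Thus (P) can be solved to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$.

### 6.2 Exact recovery

The following is our main result. It does not require $V$ to be constructive.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Fix a prior, a matrix $V\in\mathrm{St}(\ell,h)\cap\mathcal M$, and $\eta\in(0,1)$. Put $p=2+\log(\ell/\eta)$ and $\tau=\sigma\sqrt{h/\ell}$. Let $S\ge2$ covariances be $\sigma$-smoothed, and assume one of the following:*

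*(a) $S\ge C\sigma^{-2}(D/h)\,p$;*

*(b) $h\ge p$ and $S\ge C(\sigma^{-2}\ell/h+p^3)$;*

*(c) $h\ge p$ and $S\ge C\sigma^{-2}(\ell/h)^2$.*

*Then, with probability at least $1-\eta$, every $J\in\mathcal J$ satisfies*
$$1-\frac{\langle V,JV\rangle}{h^2}\ \le\ \frac C\tau\,\max_s\big\|\Phi_J(\Sigma_s)-V^\top\Sigma_sV\big\|.\tag{2}$$
*In particular, with exact covariances, $J_V$ is the unique solution of* (P).

*Proof.* See Apps. A.2–A.4.

For constant $\sigma$, condition (a) is optimal up to its logarithm at both extremes of prior knowledge. With known clusters this follows from Thm. 4(ii). For general SEP abstractions with no prior it follows from Thm. 4(iii).

The proof constructs a positive semidefinite operator whose kernel is spanned by $V$. Its coefficients come from the hidden perturbations $V^\top G_sV$, which the algorithm never needs to know. We first remove the directions in which the adversarial covariances act strongly. The error that remains is conditionally Gaussian, and a second batch of contexts cancels it exactly.

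**Corollary 7.** *Suppose (2) holds, all covariance estimates have operator norm error at most $\delta$, and* (P) *is solved to accuracy $\delta$. Then*
$$\min_\pm\frac1h\|\widehat V\mp V\|_F^2\le\frac{20C\delta}{\tau}.$$

*Proof.* See App. A.5.

The scale $\tau$ is necessary. If $\bar\Sigma_s=I$ and $\log S\lesssim h$, errors of size $O(\tau)$ can replace every high-level covariance by $I$, which erases all information about $V$.

### 6.3 Interventional consistency

Smoothing is compatible with an exact causal abstraction. Let $V$ be a CLCA matrix, and let context $s$ follow the structural equations $X=C_sX+Z$. Suppose that edges run only from earlier to later clusters, in an order that may depend on $s$, and that
$$V^\top C_s=\widetilde C_sV^\top.$$
Then $\widetilde X=V^\top X$ satisfies $\widetilde X=\widetilde C_s\widetilde X+V^\top Z$. A hard intervention on whole clusters zeroes the corresponding rows of $C_s$ and $\widetilde C_s$, which preserves the displayed identity. The abstraction is therefore consistent with these interventions for every value of $Z$. It remains so if we add weak random confounding to the law of $Z$.

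**Corollary 8.** *In this model, suppose $\|(I-C_s)^{\pm1}\|\le\beta$ and the exogenous covariances are $\sigma$-smoothed. Then Thm. 6 holds for the endogenous covariances, with probability at least $1-2\eta$ and with $C$ depending only on $\beta$.*

*Proof.* See App. A.5.

### 6.4 Search procedure

Consider $N$ agents observing one system. Agent $i$ holds the image of a hidden $\ell$-dimensional mixture under $U_i^\top$, for a fixed $U_i\in\mathrm{St}(\ell,d_i)$. For $d_i\ge d_j$, set
$$V_{ij}=U_i^\top U_j,\qquad \gamma_{ij}=1-\|V_{ij}\|_F^2/d_j,\qquad \tau_j=\sigma\sqrt{d_j/\ell}.$$
We have $\gamma_{ij}=0$ exactly when the variables of agent $j$ are linear functions of those of agent $i$. These pairs form the true CAN.

The procedure solves (P), with no prior, for each pair of agents. It declares an edge when the value is zero. It uses neither the hidden mixture nor the $U_i$.

**Theorem 9.** *Let the hidden covariances be $\sigma$-smoothed. Suppose the hypotheses of Thm. 6 hold for each $h=d_j$, with no prior and with $\eta/N$ in place of $\eta$. With probability at least $1-\eta$, the following hold for all pairs.*

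*(i) The value of* (P) *is at least $\tau_j\gamma_{ij}/C$.*

*(ii) If $\gamma_{ij}=0$, the value is zero and the unique solution is $J_{V_{ij}}$.*

*(iii) The edge maps adhere to SEP and satisfy $V_{ij}V_{jk}=V_{ik}$. They are CLCA matrices if the $U_i$ are.*

*Proof.* See App. A.5.

Thus $O(\sigma^{-2}(\ell/\min_jd_j)\log(\ell N/\eta))$ contexts suffice to recover the topology and, up to sign, all the maps. With the errors of Cor. 7, thresholding the value at $3\delta$ still recovers the topology, provided $5\delta<\tau_j\gamma_{ij}/C$ for every non-edge.

## 7. The Role of the Structural Prior

For equal clusters, identifiability begins near $2b/h$ contexts, while our algorithm without a prior needs about $b$. We now show that low-degree polynomials cannot close this gap.

Let $\ell=bh$. Draw $V$ by choosing a uniformly random labeled partition into clusters of size $b$, with independent uniform coefficients $\pm b^{-1/2}$. Take $\bar\Sigma_s=I$. After an affine change of variables, the learner observes $(G_s,H_s)_{s\le S}$. Under $\mathbb P$, an edge is present and $H_s=V^\top G_sV$. Under $\mathbb Q$, the $H_s$ are independent standard Gaussians, independent of the $G_s$.

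**Theorem 10.** *If $S+\Delta\le b/8$, every polynomial $f$ of degree at most $\Delta$ in the observations satisfies*
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\frac{5(S+\Delta)}{b}\operatorname{Var}_{\mathbb Q}f.$$

*Proof.* See App. A.6.

Above the identifiability threshold, the CLCA matrices have smaller dimension than $(\mathbb S^h)^S$. Under $\mathbb Q$, almost surely none of them fits the data. Any exact recovery algorithm therefore gives a test between $\mathbb P$ and $\mathbb Q$, so detection is the easier task.

**Example 11.** Let $h=b=\sqrt\ell$. Two generic contexts identify the abstraction. Given the clusters, (P) finds it from $O(\log\ell)$ smoothed contexts. Without them, (P) succeeds with $O(\sqrt\ell)$ contexts, and polynomials of degree $o(\sqrt\ell)$ fail with $o(\sqrt\ell)$.

## 8. Discussion

For equal clusters, the structural prior does not move the identifiability threshold. Its value is computational: up to a logarithm, it saves a factor $h$ in the number of contexts, until only a constant number remain. The recovery results use only the covariances of the contexts, so they also apply to non-Gaussian components whose covariances are available.

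Several limitations remain. We take the component covariances, or estimates of them, as input. The algorithm needs distinct weights or context labels, although Thm. 4 does not. The perturbation is dense and Gaussian, and $V$ is fixed before it is drawn. Degenerate mixtures, such as exact global sections, lie outside this model.

Finally, Thm. 10 is unconditional but concerns polynomials only. It is evidence of hardness for general algorithms, and is informative when $b$ is much larger than $\log\ell$. It does not exclude lattice methods, which beat low-degree bounds in some noiseless problems (Zadik et al., 2022).

## 9. Conclusions and Future Works

A smoothed CAN can be learned exactly, in polynomial time, from unpaired observational mixtures and with no knowledge of the clusters. The number of contexts needed is, up to a logarithm, the compression ratio. Natural next questions are efficient recovery with equal unlabeled weights, perturbations confined to sparse mechanisms, and reconstruction of the hidden finest model from the agents' views.

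## Appendix A. Proofs

### A.1 Proof of Theorem 4

**Part (i).** Note that $b\ge2$. For a CLCA matrix $W$, let $L\subseteq\mathbb R^h$ be the largest subspace with $WL=VL$. It exists because this property is closed under sums. Let $\mathcal W_r$ be the semialgebraic set of CLCA matrices with $\dim L=h-r$.

*Step 1: $\dim\mathcal W_r\le r(b-1)$.* There are finitely many choices for the clusters of $W$ and for the set $E\subseteq[h]$ of coordinates that do not vanish identically on $L$. Fix both, and put $e=h-|E|\le r$.

Since $WL=VL$, the $W$-clusters indexed by $E$ and the $V$-clusters indexed by $E$ have the same union $\Omega$. The other $e$ columns of $W$ are unit vectors with disjoint supports, on at most $eb$ coordinates in total. They contribute at most $e(b-1)$ dimensions.

Call two indices of $\Omega$ adjacent if they share a $V$-cluster or a $W$-cluster, and let $q$ be the number of connected components. A vector in $VL=WL$ that vanishes at one index vanishes on that index's whole component. Hence $h-r\le q$.

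Choose $y\in L$ with no zero coordinate in $E$. For $a\in E$, column $a$ of $W$ is, up to sign, the normalized restriction of $Vy$ to its cluster. Rescaling $y$ on a component changes only these signs. The columns indexed by $E$ therefore depend on at most $|E|-q\le r-e$ real parameters. The total is at most $e(b-1)+r-e\le r(b-1)$.

*Step 2: counting equations.* Fix $\rho$ and consider the linear map
$$\Psi_W(\Sigma)=(W^\top\Sigma_{\rho(s)}W-V^\top\Sigma_sV)_s.$$
If $Y\in\ker\Psi_W^*$, then $WY_sW^\top=VY_{\rho(s)}V^\top$ for all $s$. Taking ranges and summing over $s$ shows that $\sum_s\operatorname{range}Y_s\subseteq L$. For $r\ge1$, it follows that
$$\operatorname{rank}\Psi_W\ge S\left[\binom{h+1}2-\binom{h-r+1}2\right]\ge\frac{Sr(h+1)}2>r(b-1).$$
Thus $\{(W,\Sigma):W\in\mathcal W_r,\ \Psi_W(\Sigma)=0\}$ has smaller dimension than $(\mathbb S^\ell)^S$, and its projection has measure zero.

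The set $\mathcal W_0$ is finite, so it remains to determine when $\Psi_W$ is the zero map. If $\rho(s)\ne s$, take $\Sigma_s=I$ and all other matrices zero to see that $\Psi_W\ne0$. If $\rho$ is the identity and $\Psi_W=0$, testing on $xx^\top$ gives $W^\top x=\pm V^\top x$ for every $x$. A vector space is not the union of two proper subspaces, so $W=\pm V$.

**Parts (ii) and (iii).** Consider the orbit of $V$ under orthogonal transformations of each cluster, of the largest cluster only, or of all of $\mathbb R^\ell$. These orbits have dimensions
$$\ell-h,\qquad b-1,\qquad \ell h-h(h+1)/2.$$
On them, the differential of $W\mapsto(W^\top\Sigma_sW)_s$ has rank at most $Sh(h+1)/2$, $Sh$ and $Sh(h+1)/2$, respectively. Under the corresponding hypothesis, the rank is below the dimension.

For generic $\Sigma$, the rank at $V$ takes its largest value over all $\Sigma$. By the group action, that largest value is the same at every point of the orbit. The rank is therefore constant near $V$, and the constant rank theorem gives a fiber of positive dimension. In the first two orbits, matrices near $V$ have the same support as $V$. ∎

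### A.2 Gaussian tools

For a random operator, vector or scalar $\mathcal Z$, write $|\mathcal Z|_p=(\mathbb E\|\mathcal Z\|^p)^{1/p}$. By Markov's inequality, $\|\mathcal Z\|\le100e|\mathcal Z|_p$ except with probability $\eta/100$. We say *with high probability* for intersections of such events. Fewer than 100 are used.

**(G1) Comparison.** If centered Gaussians satisfy $\operatorname{Cov}g\preceq\operatorname{Cov}g'$, then $\mathbb E\phi(g)\le\mathbb E\phi(g')$ for convex $\phi$. This is Jensen's inequality.

**(G2) Decoupling.** If $F$ is bilinear and $g'$ is an independent copy of a centered Gaussian $g$, then
$$|F(g,g)-\mathbb EF(g,g)|_p\le2|F(g,g')|_p.$$
To see this, bound the left side by $|F(g,g)-F(g',g')|_p$ and change variables to $(g\pm g')/\sqrt2$.

**(G3) Standard estimates** (see Vershynin, 2018). A nonnegative 1-Lipschitz function $f$ of a standard Gaussian has $|f|_p\lesssim\mathbb Ef+\sqrt p$. A matrix $\Gamma$ with $d$ rows and independent $N(0,1)$ entries has
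$$|\Gamma M|_p\lesssim\sqrt{d+p}\,\|M\|+\|M\|_F.$$
A standard Gaussian $G\in\mathbb S^d$ has $\mathbb E\|G\|^2\lesssim d$. Direct calculation gives
$$\mathbb E(x^\top Gy)^2\le\|x\|^2\|y\|^2,\qquad \mathbb E[GMG]=\tfrac12\big((\operatorname{tr}M)I+M^\top\big).$$

**(G4) Matrix concentration.** Let $\mathcal Z=\mathcal Z(g)$ be linear in a standard Gaussian $g$, with both dimensions at most $\ell^2$. Put
$$\varsigma^2=\max\{\|\mathbb E\mathcal Z\mathcal Z^*\|,\|\mathbb E\mathcal Z^*\mathcal Z\|\},\qquad v=\max_{\|g\|=1}\|\mathcal Z(g)\|_F.$$
Then $|\mathcal Z|_p\lesssim\sqrt p\,\varsigma$ and $|\mathcal Z|_p\lesssim\varsigma+p^{3/2}v$. These are the noncommutative Khintchine inequality and its refinement by Bandeira et al. (2023, Eqs. (1.2), (1.11) and Rem. 2.6), combined with (G3).

**(G5) Gaussian blocks.** Let $h\ge p$, let the $\Gamma_j$ be independent $h\times h$ matrices with independent $N(0,1)$ entries, and let the $a_j$ be fixed matrices with dimensions at most $\ell^2$. Then
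$$\Big|\sum_ja_j\otimes\Gamma_j\Big|_p\lesssim\sqrt h\,\max\Big\{\Big\|\sum_ja_ja_j^\top\Big\|,\Big\|\sum_ja_j^\top a_j\Big\|\Big\}^{1/2}.$$
Indeed, scale the maximum to $1$, and let $\mathcal Z$ be the sum formed with complex Gaussian entries of variance $1/h$. Haagerup and Thorbjørnsen (1999, Thm. 3.3) prove that $\mathbb Ee^{t\mathcal Z^*\mathcal Z}\preceq e^{4t+4t^2/h}I$ for $0\le t\le h/2$. Taking the trace at $t=h/2$ gives $\mathbb Ee^{h\|\mathcal Z\|^2/2}\le e^{6h}$, so $|\mathcal Z|_p\lesssim1$. Now take real parts.

### A.3 Estimates for one batch

In cases (b) and (c) we discard the prior, which only enlarges $\mathcal J$. In those cases $m=h$ and $n=D=\ell$. Set
$$T=\lfloor S/2\rfloor,\qquad \varepsilon=\sigma/\sqrt\ell,\qquad \kappa=\varepsilon\sqrt{Th},$$
and define $\alpha$ and $\theta$ as follows.

| Case | $\alpha^2$ | $\theta^2Th$ |
|---|---|---|
| (a) | $pm$ | $\sigma^{-2}pD$ |
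| (b) | $h$ | $\sigma^{-2}\ell+hp^3$ |
| (c) | $h$ | $\sigma^{-2}\ell^2/h$ |

Taking $C$ large makes $\theta$ smaller than any prescribed absolute constant. In all three cases,
$$D\le\theta^2\sigma^2Th,\qquad \alpha\sqrt T\le\theta\varepsilon Th,\qquad \alpha\le\theta\sqrt{Th},\qquad p\le Th.\tag{3}$$

Sums in this subsection run over a batch of $T$ contexts, so $\sum_s\|\bar\Sigma_s\|^2\le3T$. For independent standard Gaussians $G_s\in\mathbb S^\ell$ and $H_s\in\mathbb S^h$, (G3) gives
$$\Big|\big(\textstyle\sum_s\|G_s\|^2\big)^{1/2}\Big|_p\lesssim\sqrt{T\ell},\qquad \Big|\big(\textstyle\sum_s\|H_s\|^2\big)^{1/2}\Big|_p\lesssim\sqrt{Th}.\tag{4}$$
Since $\ell^{1/p}\le e$, it also gives
$$\Big|\max_j\big(\textstyle\sum_s\|V^\top G_se_j\|^2\big)^{1/2}\Big|_p\lesssim\sqrt{Th}.\tag{5}$$

Let $P$ be the orthogonal projection onto $\mathcal M$. For $A\in\mathbb S^\ell$ and $Y\in\mathbb S^h$, define the self-adjoint operator $A\boxtimes Y$ on $\mathcal M$ by $X\mapsto P(AXY)$. Then
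$$\langle J,A\boxtimes Y\rangle=\langle\Phi_J(A),Y\rangle.\tag{6}$$
For a tuple $F=(F_s)$ in $\mathbb S^\ell$, define $\mathcal L_F:(\mathbb S^h)^T\to\mathcal M$ by
$$\mathcal L_FY=P\sum_sF_sVY_s,\qquad\text{so that}\qquad \mathcal L_F^*X=\big(\operatorname{sym}(V^\top F_sX)\big)_s.$$

**Lemma 12.** *Let $F_s\in\mathbb S^\ell$ and $K_s\in\mathbb S^h$ be fixed. If $Y\in(\mathbb S^h)^T$ is a centered Gaussian with covariance $\preceq I$, then*
$$\Big|\sum_sF_s\boxtimes Y_s\Big|_p\lesssim\alpha\Big(\sum_s\|F_s\|^2\Big)^{1/2},\qquad \Big|I\boxtimes\operatorname{sym}\sum_sY_sK_s\Big|_p\lesssim\alpha\Big(\sum_s\|K_s\|^2\Big)^{1/2}.$$

*Proof.* By (G1), assume that $Y$ is standard. Since $P$ keeps at most $m$ entries of each row,
$$\mathbb E\Big\|P\sum_sF_sXY_s\Big\|_F^2\le m\sum_s\|F_s\|^2\|X\|_F^2.$$
Likewise, $P(X\sum_sY_sK_s)$ and $P(X\sum_sK_sY_s)$ have expected squared norm at most $m\sum_s\|K_s\|^2\|X\|_F^2$. These two maps of $X$ are adjoint to each other. The first bound in (G4) now proves case (a).

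In cases (b) and (c), write $Y_s=\operatorname{sym}\Gamma_s$. The first claim follows from (G5). For the second, replace $Y_s$ by $\Gamma_s$ using (G1), and apply (G3) with $M$ the vertical stack of the $K_s$. ∎

Call a unit vector $y\in\mathbb R^h$ *admissible* if it is supported on some $R_i$. Define the contraction
$$\iota_y:(\mathbb R^h)^T\to(\mathbb S^h)^T,\qquad \iota_yz=(\operatorname{sym}(z_sy^\top))_s.$$
Its adjoint is $Y\mapsto(Y_sy)_s$. For a linear map $\Xi$ into $(\mathbb S^h)^T$, define the *leverage*
$$\lambda(\Xi)=\max_y\|\Xi^*\iota_y\|_F^2=\max_y\mathbb E\sum_s\|(\Xi g)_sy\|^2,$$
where $y$ is admissible and $g$ is standard Gaussian. Applying this to each row of $X\in\mathcal M$ gives
$$\mathbb E\sum_s\|X(\Xi g)_s\|_F^2\le\lambda(\Xi)\|X\|_F^2.\tag{7}$$

Let $\Pi$ be the orthogonal projection onto the right singular vectors of $\mathcal L_{\bar\Sigma}$ with singular value greater than $\kappa/10$. It is deterministic, has rank at most $\ell h$, and satisfies
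$$\|\mathcal L_{\bar\Sigma}(I-\Pi)\|\le\kappa/10.\tag{8}$$
The next lemma shows that removing these directions costs little in every admissible direction.

**Lemma 13.** *We have $\lambda(\Pi)\lesssim D/\sigma^2$ and $|\lambda(\mathcal L_G^*)^{1/2}|_p\lesssim\sqrt{DTh}$.*

*Proof.* For admissible $y$, write $2\mathcal L_F\iota_y=\mathcal R_1+\mathcal R_2$, where
$$\mathcal R_1z=P\Big(\sum_sF_sVz_s\,y^\top\Big),\qquad \mathcal R_2z=P\Big(\sum_sF_sVy\,z_s^\top\Big).$$
At most $n$ sets $R_j$ meet the support of $y$. Hence $P(uy^\top)$ depends on at most $n$ coordinates of $u$, and
$$\operatorname{rank}\mathcal R_1\le n,\qquad \|\mathcal R_1\|_F^2\le n\max_j\sum_s\|V^\top F_se_j\|^2.$$
Since each row has at most $m$ allowed entries, $\|\mathcal R_2\|_F^2\le m\sum_s\|F_s\|^2$. For $F=G$, these bounds together with (4) and (5) prove the second claim.

Now take $F=\bar\Sigma$. For $z\in\ker\mathcal R_1$,
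$$\|\Pi\iota_yz\|_F\le\frac{10}\kappa\|\mathcal L_{\bar\Sigma}\iota_yz\|_F=\frac5\kappa\|\mathcal R_2z\|_F.$$
The orthogonal complement of this kernel has dimension at most $n$. Therefore
$$\|\Pi\iota_y\|_F^2\le n+\frac{75mT}{\kappa^2}=n+\frac{75m\ell}{\sigma^2h}\lesssim\frac D{\sigma^2}.\qquad∎$$

Expanding the symmetrization and using (G3) gives
$$\mathbb E\|\mathcal L_G^*X\|_F^2=\frac T4\Big((h+1)\|X\|_F^2+\|V^\top X\|_F^2+\langle V,X\rangle^2\Big).$$
Consequently,
$$\tfrac14Th\,I\preceq\mathbb E\mathcal L_G\mathcal L_G^*\preceq Th\,I.\tag{9}$$

**Lemma 14.** *We have*
$$|\mathcal L_G\mathcal L_G^*-\mathbb E\mathcal L_G\mathcal L_G^*|_p\lesssim\theta Th,\qquad |\mathcal L_G|_p\lesssim\sqrt{Th},\qquad |\mathcal L_G\Pi|_p\lesssim\theta\sqrt{Th}.$$

*Proof.* Denote the first quantity by $x$. By (9) and (G2),
$$|\mathcal L_G|_p\le\sqrt{Th+x},\qquad x\le2|\mathcal L_G\mathcal L_{G'}^*|_p,$$
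where $G'$ is an independent copy of $G$. In particular, the first claim implies the second.

*Cases (a) and (b).* Fix $\Xi$ whose domain has dimension at most $\ell h$. Each column of a matrix in $\mathcal M$ has at most $n$ allowed entries, so $\mathbb E\|\mathcal L_GY\|_F^2\le n\|Y\|_F^2$ for fixed $Y$. In the other direction, (7) gives
$$\mathbb E\|\Xi^*\mathcal L_G^*X\|^2=\mathbb E\langle X,\mathcal L_G\Xi g\rangle^2\le\mathbb E\sum_s\|X(\Xi g)_sV^\top\|_F^2\le\lambda(\Xi)\|X\|_F^2.$$
Thus $\mathcal L_G\Xi$ has $\varsigma^2\le n\|\Xi\|^2+\lambda(\Xi)$. Also $\|\mathcal L_F\|_F^2\le\frac{h+1}2\sum_s\|F_sV\|_F^2$, so $v\le\sqrt h\|\Xi\|$.

Use the first bound of (G4) in case (a), and the second in case (b). Both yield
$$|\mathcal L_G\Xi|_p\lesssim\theta\sqrt{Th}\Big(\|\Xi\|+\sigma\sqrt{\lambda(\Xi)/D}\Big).$$
Taking $\Xi$ to be the inclusion of the range of $\Pi$ proves the third claim, by Lem. 13. Taking $\Xi=\mathcal L_{G'}^*$, conditionally on $G'$, gives $x\lesssim\theta\sqrt{Th}\sqrt{Th+x}$. Hence $x\lesssim\theta Th$.

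*Case (c).* For a fixed tuple $F$, put $\mathbf F=[F_1V,\dots,F_TV]$. We claim that
$$|\mathcal L_G\mathcal L_F^*|_p\lesssim\sqrt\ell\,\|\mathbf F\|+\Big(h\sum_s\|F_s\|^2\Big)^{1/2}.\tag{10}$$
By (G1), replace $G_sV$ with a standard $\ell\times h$ Gaussian matrix $\Gamma_s$. Twice the operator is then
$$X\mapsto\Big(\sum_s\Gamma_sV^\top F_s\Big)X+\sum_s\Gamma_sX^\top F_sV.$$
The first part obeys (10) by (G3). The second has the norm of $\sum_s\Gamma_s\otimes V^\top F_s$. Add Gaussian rows to $\Gamma_s$ and split it into $q=\lceil\ell/h\rceil$ square blocks. Their coefficients $a_{sj}=e_j\otimes V^\top F_s$ satisfy
$$\sum_{s,j}a_{sj}^\top a_{sj}=q\,\mathbf F\mathbf F^\top,\qquad \sum_{s,j}a_{sj}a_{sj}^\top=I_q\otimes\sum_sV^\top F_s^2V.$$
Thus (G5) proves (10).

For $F=G'$, (G1) and (G3) give $|\mathbf F|_p\lesssim\sqrt{Th}$, so $x\lesssim\sqrt{\ell Th}\le\theta Th$. For $F=\bar\Sigma$, we obtain
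$$|\mathcal L_G\Pi|_p\le\frac{10}\kappa|\mathcal L_G\mathcal L_{\bar\Sigma}^*|_p\lesssim\frac{\sqrt{\ell T}}\kappa=\theta\sqrt{Th}.\qquad∎$$

**Lemma 15.** *With high probability, $\mathcal L_\Sigma$ has a right inverse of norm at most $4/\kappa$.*

*Proof.* For every $X\in\mathcal M$,
$$\|\mathcal L_\Sigma^*X\|_F\ge\|(I-\Pi)\mathcal L_\Sigma^*X\|_F\ge\varepsilon\|\mathcal L_G^*X\|_F-\varepsilon\|\Pi\mathcal L_G^*X\|_F-\|(I-\Pi)\mathcal L_{\bar\Sigma}^*X\|_F.$$
By (8), (9) and Lem. 14, this is at least $\kappa(\frac12-O(\theta)-\frac1{10})\|X\|_F\ge\frac\kappa4\|X\|_F$. Take the pseudoinverse. ∎

### A.4 Proof of Theorem 6

Choose two disjoint batches of size $T$. We index the first by $s$ and the second by $t$. The projection $\Pi$ refers to the first batch.

**Step 1: construction.** The tuple $H=(V^\top G_sV)_s$ is standard Gaussian. Define
$$Y=(I-\Pi)H,\qquad \widetilde G_s=G_s-VY_sV^\top,\qquad \widetilde\Sigma_s=\bar\Sigma_s+\varepsilon\widetilde G_s.$$
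The map $G\mapsto(VY_sV^\top)_s$ is an orthogonal projection. Hence $Y$, $\widetilde G$ and the second batch are independent, and $Y$ and $\widetilde G$ have covariance $\preceq I$.

Let $\mathcal L_2$ be the operator $\mathcal L_\Sigma$ of the second batch. By (G1), (4) and Lems. 14 and 15, with high probability $\mathcal L_2$ is onto and
$$\|\mathcal L_2^\dagger\|\le4/\kappa,\qquad \|\mathcal L_{\widetilde G}\|\lesssim\sqrt{Th},\qquad \sum_s\|\widetilde\Sigma_s\|^2+\sum_t\|\Sigma_t\|^2\lesssim T.\tag{11}$$
This event is independent of $Y$. On it, set
$$Z=\mathcal L_2^\dagger\mathcal L_{\widetilde\Sigma}Y,\qquad Q=\varepsilon I\boxtimes\sum_sY_s^2-\sum_s\Sigma_s\boxtimes Y_s+\sum_t\Sigma_t\boxtimes Z_t.\tag{12}$$
Define also
$$Q_0(Y)=I\boxtimes\sum_sY_s^2-\sum_s(VY_sV^\top)\boxtimes Y_s.$$
Then
$$Q=\varepsilon Q_0(Y)-\sum_s\widetilde\Sigma_s\boxtimes Y_s+\sum_t\Sigma_t\boxtimes Z_t.\tag{13}$$
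Since $Q_0(Y)V=0$, we have $QV=-\mathcal L_{\widetilde\Sigma}Y+\mathcal L_2Z=0$.

**Step 2: the last two terms of (13).** Condition on $\widetilde G$ and on the second batch. By (8) and (11), $\|\mathcal L_{\widetilde\Sigma}(I-\Pi)\|\lesssim\kappa$. Thus $Z$ is conditionally a centered Gaussian whose covariance is bounded by an absolute constant. Apply Lem. 12 to each of the two terms separately. Together with (3) and (G3), this shows that with high probability
$$\|Q-\varepsilon Q_0(Y)\|\lesssim\alpha\sqrt T\le\theta\varepsilon Th,\qquad \|Y\|_F+\|Z\|_F\lesssim h\sqrt T.\tag{14}$$

**Step 3: the main term.** Take $X\in\mathcal M$ with $\|X\|_F=1$ and $\langle V,X\rangle=0$. Put $U=V^\top X$, so that $\operatorname{tr}U=0$ and $\|U\|_F\le1$. We have
$$\langle X,Q_0(Y)X\rangle=\sum_s\|XY_s\|_F^2-\sum_s\langle Y_sU,UY_s\rangle.$$
For the standard tuple $H$, (G3) gives
$$\mathbb E\langle X,Q_0(H)X\rangle=\frac T2\big(h+1-(\operatorname{tr}U)^2-\operatorname{tr}U^2\big)\ge\frac{Th}2.$$
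The tuple $Y'=\Pi H$ is independent of $Y$, so $\mathbb EQ_0(Y)=\mathbb EQ_0(H)-\mathbb EQ_0(Y')$. By (7) and (G1),
$$\mathbb E\sum_s\|UY'_s\|_F^2\le\mathbb E\sum_s\|XY'_s\|_F^2\le\lambda(\Pi),\qquad \mathbb E\sum_s\|Y'_sU\|_F^2\le Th.$$
Cauchy–Schwarz, Lem. 13 and (3) now give
$$\mathbb E\langle X,Q_0(Y')X\rangle\le\lambda(\Pi)+\sqrt{\lambda(\Pi)Th}\lesssim\theta Th.$$

To control fluctuations, apply (G2) to the bilinear map
$$(Y,Y'')\mapsto I\boxtimes\operatorname{sym}\sum_sY''_sY_s-\sum_s(VY_sV^\top)\boxtimes Y''_s.$$
Conditioning on $Y$, and using Lem. 12 followed by (G1) and (4), we get
$$|Q_0(Y)-\mathbb EQ_0(Y)|_p\lesssim\alpha\sqrt{Th}\le\theta Th.$$
Combining these bounds with (14), with high probability $\langle X,QX\rangle\ge\varepsilon Th(\frac12-O(\theta))$ for all such $X$. Since $Q$ is self-adjoint and $QV=0$,
$$Q\succeq\frac{\varepsilon Th}4\Big(I-\frac{J_V}h\Big).\tag{15}$$

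**Step 4: conclusion.** Let $J\in\mathcal J$, and let $R$ be the maximum on the right side of (2). Since $\operatorname{tr}J=h$, (15) gives
$$\langle J,Q\rangle\ge\frac{\varepsilon Th^2}4\Big(1-\frac{\langle V,JV\rangle}{h^2}\Big).$$
On the other hand, $\langle J,Q\rangle=\langle J-J_V,Q\rangle$. Expand this with (6) and (12). The first term of (12) contributes nothing, because $\Phi_J(I)=\Phi_{J_V}(I)=I$. Hence
$$\langle J,Q\rangle\le(\|Y\|_F+\|Z\|_F)\sqrt{Th}\,R\lesssim Th^{3/2}R.$$
As $\varepsilon\sqrt h=\tau$, this proves (2). If $R=0$, all the trace of $J$ lies in the direction $V$, so $J=J_V$. ∎

### A.5 Proofs of Corollaries 7 and 8 and Theorem 9

**Corollary 7.** The objective of (P) at $J_V$ is at most $2\delta$, so at the computed $J$ it is at most $3\delta$. Since $\Phi_J$ is a contraction, the residual with exact covariances is at most $5\delta$. The left side $\xi$ of (2) is therefore at most $5C\delta/\tau$.

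Put $u=V/\sqrt h$ and $\hat u=\widehat V/\sqrt h$. The top eigenvalue of $J/h$ is at least $1-\xi$, so $\xi\ge(1-\xi)(1-\langle u,\hat u\rangle^2)$. If $\xi\le1/2$, this gives $\min_\pm\|\hat u\mp u\|_F^2\le4\xi$. For $\xi>1/2$ the same bound is trivial. ∎

**Corollary 8.** Put $M_s=(I-C_s)^{-1}$. The endogenous covariances are $M_s(\bar\Sigma_s+\varepsilon G_s)M_s^\top$. The covariance operator of $M_sG_sM_s^\top$ lies between $\beta^{-4}I$ and $\beta^4I$. This matrix therefore has the law of $\beta^{-2}G'_s+G''_s$, where $G'_s$ is standard and $G''_s$ is an independent centered Gaussian with covariance $\preceq\beta^4I$.

By (G1) and (G3), there is an absolute constant $C'\ge1$ such that, with probability at least $1-\eta$,
$$\sum_s\|M_s\bar\Sigma_sM_s^\top+\varepsilon G''_s\|^2\le(C'\beta^2)^2S.$$
Condition on $G''$ and divide the covariances by $C'\beta^2$. They are now $\sigma/(C'\beta^4)$-smoothed, and Thm. 6 applies. ∎

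**Theorem 9.** By a union bound, (2) holds for the hidden covariances and every $V=U_j$. Let $J=\sum_rJ_{W_r}$ be feasible for the pair $(i,j)$. Then $J'=\sum_rJ_{U_iW_r}$ is feasible for the hidden model and agent $j$, with the same residuals. Moreover,
$$\langle U_j,J'U_j\rangle=\langle V_{ij},JV_{ij}\rangle\le d_j\|V_{ij}\|_F^2.$$
Thus (2) gives
$$\gamma_{ij}\le1-\frac{\langle V_{ij},JV_{ij}\rangle}{d_j^2}\le\frac C{\tau_j}\max_s\big\|\Phi_J(U_i^\top\Sigma_sU_i)-U_j^\top\Sigma_sU_j\big\|.$$
This proves (i).

If $\gamma_{ij}=0$, then $U_j=U_iV_{ij}$ and $V_{ij}\in\mathrm{St}(d_i,d_j)$. So $J_{V_{ij}}$ has zero residual, and the last display shows that it is the only such point. This proves (ii).

Along two consecutive edges, $V_{ij}V_{jk}=U_i^\top U_jU_j^\top U_k=V_{ik}$. Finally, suppose $U_i$ and $U_j$ are CLCA matrices. If $x$ lies in cluster $a$ of $U_i$, then row $x$ of $U_j$ is a nonzero multiple of row $a$ of $V_{ij}$. That row therefore has exactly one nonzero entry. ∎

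### A.6 Proof of Theorem 10

Let $K_VG=(V^\top G_sV)_s$, so that $K_VK_V^*=I$. Under $\mathbb Q$, decompose polynomials orthogonally by their Hermite degrees $j$ in $G$ and $k$ in $H$. The Hermite space of degree $k$ is isometric to the $k$-th symmetric tensor power, and composition with $K_V$ acts on it as $\operatorname{Sym}^kK_V^*$.

The functional $\mathbb E_{\mathbb P}$ therefore vanishes when $j\ne k$, and has norm $\|\mathbb E_V\operatorname{Sym}^kK_V\|_F$ when $j=k$. It follows that
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}f\sum_{1\le k\le\Delta/2}a_k,\qquad a_k=\mathbb E\operatorname{tr}\operatorname{Sym}^k(K_VK_{V'}^*),$$
where $V'$ is an independent copy of $V$.

Put $U=V^\top V'$ and $K=K_VK_{V'}^*$. Then $K$ acts as $Y\mapsto UYU^\top$ on each of $S$ copies of $\mathbb S^h$. Hence
$$\operatorname{tr}K^j=\frac S2\big((\operatorname{tr}U^j)^2+\operatorname{tr}U^{2j}\big),\qquad \operatorname{tr}\operatorname{Sym}^kK=\frac1{k!}\sum_{\rho\in\mathfrak S_k}\ \prod_{c\text{ cycle of }\rho}\operatorname{tr}K^{|c|}.\tag{16}$$
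The term indexed by $\rho$ is $S^{\operatorname{cyc}(\rho)}$ times an average of products of traces of powers of $U$, each of total degree $2k$.

We bound the expectation of any such product. Let $\pi,\pi':[\ell]\to[h]$ be the two partitions, and let $\xi_i$ be the product of the two signs in row $i$. For some permutation $\varphi$ of $[2k]$, the product equals
$$b^{-2k}\sum_{i_1,\dots,i_{2k}\in[\ell]}\ \prod_{x=1}^{2k}\xi_{i_x}\,\mathbf 1\{\pi'(i_x)=\pi(i_{\varphi(x)})\}.$$
Averaging over signs keeps only tuples in which every index occurs an even number of times.

Fix the equality pattern of such a tuple, with $u$ distinct indices. There are $(\ell)_u=\ell(\ell-1)\cdots(\ell-u+1)$ tuples with this pattern. Given $\pi$, the indicators are either contradictory or prescribe $\pi'$ at $u$ indices. The latter event has probability at most $b^u/(\ell)_u$. The pattern thus contributes at most $b^{u-2k}$.

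Every even pattern arises by choosing a perfect matching of $[2k]$ and then grouping its $k$ pairs. Inserting the pairs one at a time shows that the sum of $b^u$ over groupings is at most $(b+k)^k$. The expected product is therefore at most $(2k-1)!!\,(b+k)^kb^{-2k}$.

Finally, $\sum_\rho S^{\operatorname{cyc}(\rho)}\le(S+k)^k$ and $(2k-1)!!\le2^kk!$. For $k\le\Delta/2$, (16) gives
$$a_k\le\Big(\frac{2(S+k)(b+k)}{b^2}\Big)^k\le\Big(\frac{3(S+\Delta)}b\Big)^k.$$
The ratio is at most $3/8$, so the sum over $k\ge1$ is at most $5(S+\Delta)/b$. ∎
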